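\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,mathtools,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\D}{\mathcal D}
\newcommand{\Q}{\mathcal Q}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\Rad}{\mathcal R}
\newcommand{\x}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\err}{\mathsf{err}}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\poly}{poly}

\title{Tight Complexity Bounds for\\ Testable Learning with Distribution Shift}
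\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In testable learning with distribution shift (TDS), a learner must predict well on an unlabeled test distribution unless it detects a shift. Stavropoulos recently strengthened the agnostic version of this model using shift multiaccuracy. For the stronger model, he proved a $d^{\Omega(1/\eps)}$ statistical query (SQ) lower bound for Gaussian halfspaces and a Rademacher characterization of the sample complexity.

We determine the SQ complexity of the halfspace problem at every approximation factor up to $1/\eps$. Let $\lambda$ be the optimum joint error. Test error $(1+\mu)\lambda+\eps$ has complexity
\[
(d/\kappa)^{\Theta(\kappa)},\qquad \kappa=\frac{\log(2+\mu/\eps)}{\min\{1,\mu+\eps\}^2},
\]
whenever $d\ge2\kappa$, and there is an algorithm with this running time. For $\mu=0$ the exponent is $\Theta(1/\eps^2)$, already in the original TDS model and with noiseless labels. For constant $\mu>0$ the time is quasi-polynomial.

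We also prove two results for every concept class and every training marginal. For $\mu\le1/8$, a one-sided sandwiching norm characterizes the SQ complexity of TDS learning. Rademacher complexity characterizes the sample complexity even in the ordinary realizable model.
\end{abstract}

\section{Introduction}

A classifier is often used on a population that differs from the one it was trained on. \emph{Testable learning with distribution shift} (TDS) \cite{KSV24a} models this situation. The learner sees labeled training examples with a known marginal $\D$, and unlabeled examples from an arbitrary test marginal $\Q$. It must accept when $\Q=\D$. Whenever it accepts, it must output a hypothesis with small test error.

The error is measured against a concept class $\F$. Let $\opt$ be the least training error of a concept in $\F$, and let $\lambda$ be the least sum of the training and test errors of one concept. The standard agnostic model asks for test error $\lambda+\opt+\eps$ \cite{KSV24a,CKK24}. Stavropoulos \cite{Sta26} introduced a stronger requirement, \emph{shift multiaccuracy}, which gives test error $\lambda+\eps$, and proved new computational and statistical lower bounds for it. In this work we determine how the complexity of TDS learning depends on the benchmark.

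\paragraph{Halfspaces}
For halfspaces under the Gaussian, \cite{Sta26} gives an algorithm with running time $d^{\widetilde O(1/\eps^2)}$ and a statistical query (SQ) lower bound of $d^{\Omega(1/\eps)}$. The lower bound uses a reduction from agnostic learning to multiaccuracy \cite{CGK26}. It loses a square root in the accuracy, and it does not apply to the standard model. In that model the known lower bound is $d^{\widetilde\Omega(\log(1/\eps))}$, for $d\le\poly(1/\eps)$ \cite{KSV24b}. A bound of $d^{\Omega(1/\eps^2)}$ was recently proved for the larger class of intersections of two halfspaces, even in the realizable case \cite{DIKM26}. Faster algorithms are known for realizable halfspaces, and for homogeneous halfspaces with error $O(\lambda)+\eps$ \cite{KSV24a}. We ask: \emph{what is the complexity of reaching test error $(1+\mu)\lambda+\eps$?}

Theorem~\ref{thm:half} answers this question up to a constant factor in the exponent, for all $0\le\mu\le1/\eps$. At $\mu=0$ it improves the lower bound of \cite{Sta26} to the optimal $d^{\Omega(1/\eps^2)}$ and extends it to the standard model. For $\mu>0$ it gives a quasi-polynomial approximation scheme with a matching lower bound. Thus no constant factor is achievable with polynomial SQ complexity, although one is achievable in polynomial time without shift \cite{DKS18,DKTZ22}. For homogeneous halfspaces we obtain a polynomial-time approximation scheme with the optimal exponent, a counterpart of Daniely's scheme for learning without shift \cite{Dan15}.

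\paragraph{General Concept Classes}
The general upper bound in \cite{Sta26} assumes sandwiching polynomials, while the general lower bound is inherited from agnostic learning. \emph{Is there one quantity that gives both bounds?}

Theorem~\ref{thm:sq} provides such a quantity in the SQ model, for every class and marginal. It is the norm needed to bound the disagreement region of two concepts from above by a combination of random features. As a consequence, the standard model and the shift multiaccuracy model have polynomially related SQ complexity. Both imply agnostic learning with excess error $O(\eps)$, in place of $O(\sqrt\eps)$. These general statements count queries and tolerance. Unlike the reductions of \cite{Sta26}, they do not bound running time.

\paragraph{Sample Complexity}
The Rademacher lower bound of \cite{Sta26} goes through identity testing \cite{BDF26}. It needs the shift multiaccuracy benchmark, and a class that is closed under negation and contains a constant. Theorem~\ref{thm:samples} removes all three requirements: its lower bound holds for any class, even when one concept labels both distributions. So the benchmark can change the SQ complexity superpolynomially, but changes the sample complexity only polynomially.

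\section{Preliminaries}

\paragraph{Notation}
Labels and concepts take values in $\{0,1\}$. A randomized hypothesis is identified with its mean $h:\X\to[0,1]$. We write $\rho_{\mathcal P}(h,f)=\E_{\mathcal P}|h-f|$, which for Boolean $f$ is the probability of disagreement. For the training distribution, let $\eta(\x)=\E[y\mid\x]$ and $\err(f)=\rho_\D(\eta,f)$. Learners know $\F$ and $\D$. We make the usual measurability assumptions, and running time counts real arithmetic operations. Logarithms are natural unless a base is shown.

\paragraph{Statistical Query Algorithms}
An SQ algorithm \cite{Kea98} adaptively chooses functions with values in $[-1,1]$. For each one, it receives the expectation under the labeled training distribution or under $\Q$, as requested, with an adversarial error of at most $\tau\le1$. If it makes at most $q\ge1$ queries, its \emph{SQ complexity} is $q/\tau$.

\paragraph{Gaussian Facts}
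A halfspace is a function $\one[\bv\cdot\x\ge t]$ with $\|\bv\|_2=1$. It is homogeneous if $t=0$. Let $\gamma$ be the standard normal density, and let $\Gamma(t)=\int_t^\infty\gamma$. For $t>0$ we have $\Gamma(t)\le\gamma(t)/t$ and $\gamma(t)=O((1+t)\Gamma(t))$. Hypercontractivity \cite[Chapters 9 and 11]{OD14} and H\"older's inequality give the following bounds on the Gaussian norms of a polynomial $r$ of degree at most $k$:
\begin{equation}\label{eq:hyper}
\|r\|_2\le3^k\|r\|_1,\qquad \|r\|_4\le6^k\|r\|_1 .
\end{equation}

\section{Our Framework}

We add an approximation factor to the model of \cite{Sta26}, and compare it with two easier tasks.

\begin{definition}[TDS Learning]\label{def:tds}
Let $\mu\ge0$ and $\eps>0$. In each task below, the training marginal is $\D$ and $\Q$ is arbitrary. On every instance, the following must hold with probability at least $0.99$: the learner accepts if $\Q=\D$, and if it accepts, its hypothesis $h$ satisfies the stated bound.
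\begin{enumerate}[label=\textnormal{(\alph*)}]
\item An \emph{agnostic $(\mu,\eps)$-learner} receives arbitrary training labels. The bound is
\[
\rho_\Q(h,f)\le(1+\mu)\,\err(f)+\eps\quad\text{for all }f\in\F .
\]
\item For a \emph{noiseless $(\mu,\eps)$-learner}, the training labels are given by an unknown $g\in\F$, and the hidden test labels by an unknown $f\in\F$. The bound is $\rho_\Q(h,f)\le(1+\mu)\rho_\D(f,g)+\eps$.
\item A \emph{realizable $\eps$-learner} is defined as in \textnormal{(b)}, with $f=g$.
\end{enumerate}
\end{definition}

\begin{remark}
Task \textnormal{(a)} with $\mu=0$ is the shift multiaccuracy model. By the triangle inequality, \textnormal{(a)} gives test error at most $(1+\mu)\lambda+\eps$ for every labeling of $\Q$. The instances in \textnormal{(b)} have $\opt=0$ and $\lambda\le\rho_\D(f,g)$. Hence a TDS learner with error $(1+\mu)\lambda+C\cdot\opt+\eps$, for any $C$, solves \textnormal{(b)}. We prove upper bounds for \textnormal{(a)} and lower bounds for \textnormal{(b)} or \textnormal{(c)}, so our results cover all of these benchmarks.
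\end{remark}

\subsection{Statistical Query Characterization}

A \emph{random feature} is a family of functions $\phi_\omega:\X\to[-1,1]$ indexed by a random variable $\omega$. A \emph{$B$-combination} of it is a function $p(\x)=\E_\omega[u(\omega)\phi_\omega(\x)]$ with $|u|\le B$, as in \cite{RR08}.

\begin{definition}[Local Sandwiching Norm]\label{def:norm}
Call $B\ge1$ \emph{admissible} if every $g\in\F$ has a random feature with the following property. For every $f\in\F$, some $B$-combination $p$ satisfies
\[
p\ge|f-g|\ \text{ on }\X,\qquad \E_\D[p]\le(1+\mu)\rho_\D(f,g)+\eps .
\]
We write $B_{\mu,\eps}(\F;\D)$ for the infimum of the admissible values.
\end{definition}

\begin{theorem}\label{thm:sq}
The following hold for every class $\F$ and every distribution $\D$.
\begin{enumerate}
\item For $\mu\le1/8$ and $\eps\le1/6$, there is an agnostic $(34\mu,46\eps)$-learner with SQ complexity $\poly(B_{\mu,\eps}(\F;\D)/\eps)$. Using only training queries, it also finds a concept with error at most $(1+16\mu)\opt+23\eps$, with probability at least $0.99$.
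\item Every noiseless $(\mu,\eps)$-learner has SQ complexity at least $B_{\mu,2\eps}(\F;\D)/6$.
\end{enumerate}
\end{theorem}

Combining the two parts shows that label noise does not make TDS learning much harder.

\begin{corollary}
Let $\mu\le1/8$ and $\eps\le1/12$, and suppose that $\F$ has a noiseless $(\mu,\eps)$-learner with SQ complexity $S$. Then SQ complexity $\poly(S/\eps)$ suffices for an agnostic $(34\mu,92\eps)$-learner, and for ordinary agnostic learning under $\D$ with error $(1+16\mu)\opt+46\eps$.
\end{corollary}

Some bound on $\mu$ is needed in part 1. Parities under the uniform distribution have $B_{1,\eps}=1$, using constant functions $p$, but they are hard to learn with statistical queries \cite{Kea98}.

We prove part 1 in Appendix~\ref{app:sq}. The difficulty is that Definition~\ref{def:norm} gives only upper bounds, and only on the disagreement between two concepts. It does not directly control the error of a general multiaccurate predictor. We construct a particular predictor whose disagreement with any $f$ is an average of the functions $|f-g|$ with bounded nonnegative weights.

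Part 2 rests on the next lemma, which adapts the random-query argument of Feldman \cite{Fel17}. Say that $\Q$ \emph{stretches} $g\in\F$ if some $f\in\F$ has
\begin{equation}\label{eq:stretch}
\rho_\Q(f,g)>(1+\mu)\rho_\D(f,g)+2\eps .
\end{equation}

\begin{lemma}\label{lem:query}
Suppose that a noiseless $(\mu,\eps)$-learner makes $q$ queries of tolerance $\tau$. Then every $g\in\F$ has a random feature such that, for every $\Q$ that stretches $g$,
\[
\E_\omega\bigl|\E_\Q\phi_\omega-\E_\D\phi_\omega\bigr|\ge\frac{\tau}{2q}.
\]
\end{lemma}

\begin{proof}
Run the learner with training labels $g$, test marginal $\D$, and exact answers. This run accepts with probability at least $0.99$. Pad its test queries with zero functions until there are $q$, and let $\phi_\omega$ be a uniformly random one. Here $\omega$ consists of the learner's coins and the index.

Let $\Q$ and $f$ satisfy \eqref{eq:stretch}. Run the learner on $\Q$ with the same coins and exact training answers. Answer a test query with its mean under $\D$ when this is within tolerance, and exactly otherwise. The learner never sees test labels, so its guarantee applies both to test labels $g$ and to test labels $f$. By the triangle inequality, no $h$ meets both bounds. This run therefore accepts with probability at most $0.02$.

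The two runs coincide unless some test query $\phi$ of the first has $|\E_\Q\phi-\E_\D\phi|>\tau$. So such a query occurs with probability at least $0.97$.
\end{proof}

We now use the duality between fooling and sandwiching \cite{Baz09,GKK23}, with random features in place of monomials.

\begin{proof}[Proof of Theorem~\ref{thm:sq}, part 2]
Fix $g$ and its feature from Lemma~\ref{lem:query}. Fix $f$, and put $B_0=2q/\tau$ and $b=\min\{1,(1+\mu)\rho_\D(f,g)+2\eps\}$. For finitely supported $\Q$ and $|u|\le B_0$, define
\[
G(u,\Q)=\rho_\Q(f,g)-\E_\omega\bigl[u(\omega)(\E_\Q\phi_\omega-\E_\D\phi_\omega)\bigr].
\]
For every $\Q$ we have $\min_uG(u,\Q)\le b$. Indeed, if $\Q$ stretches $g$, the lemma makes the minimum at most $0$. Otherwise take $u=0$.

The functions $u$ form a convex, weakly compact subset of $L^2$. The map $G$ is affine in each argument and weakly continuous in $u$. So $\min_u\sup_\Q G=\sup_\Q\min_uG$ by the minimax theorem \cite{Fan53}, and one $u$ has $G(u,\Q)\le b$ for all $\Q$. Taking point masses, we obtain
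\[
p(\x):=b+\E_\omega\bigl[u(\omega)(\phi_\omega(\x)-\E_\D\phi_\omega)\bigr]\ge|f(\x)-g(\x)|,\qquad \E_\D[p]=b .
\]
The constant term of $p$ has absolute value at most $1+B_0$. Replace the feature by the constant $1$ with probability $1/2$. Then $p$ is a $2(1+B_0)$-combination, and $2(1+B_0)\le6q/\tau$.
\end{proof}

\subsection{Agnostic TDS Learning of Halfspaces}

\begin{theorem}\label{thm:half}
There is a constant $\eps_0>0$ for which the following holds. Let $\F$ be the class of halfspaces and let $\D$ be the standard Gaussian on $\R^d$. Suppose that $0<\eps\le\eps_0$, $0\le\mu\le1/\eps$, and $d\ge2\kappa$, where
\[
\kappa=\frac{\log(2+\mu/\eps)}{\min\{1,\mu+\eps\}^2}.
\]
\begin{enumerate}
\item There is an agnostic $(\mu,\eps)$-learner with time and sample complexity $(d/\kappa)^{O(\kappa)}$. There is also one with SQ complexity $(d/\kappa)^{O(\kappa)}$.
\item Every noiseless $(\mu,\eps)$-learner has SQ complexity $(d/\kappa)^{\Omega(\kappa)}$.
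\end{enumerate}
For homogeneous halfspaces and $\mu\le\eps_0$, the same holds with $\kappa=1/(\mu+\eps)^2$ and an extra factor $\poly(1/\eps)$ in part 1.
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
\textbf{Test error}&\textbf{Earlier upper}&\textbf{Earlier lower}&\textbf{Theorem~\ref{thm:half}}\\
\midrule
Shift multiaccuracy $\eps$&$d^{\widetilde O(1/\eps^2)}$&$d^{\Omega(1/\eps)}$&$d^{\Theta(1/\eps^2)}$\\
$\lambda+\opt+\eps$&$d^{\widetilde O(1/\eps^2)}$&$d^{\widetilde\Omega(\log(1/\eps))}$&$d^{\Theta(1/\eps^2)}$\\
$(1+\mu)\lambda+\eps$, $2\eps\le\mu\le1$&$d^{\widetilde O(1/\eps^2)}$&$d^{\widetilde\Omega(\log(1/\eps))}$&$d^{\Theta(\log(\mu/\eps)/\mu^2)}$\\
$C\lambda+\eps$, $2\le C\le1/\eps$&$d^{\widetilde O(1/\eps^2)}$&$d^{\widetilde\Omega(\log(1/\eps))}$&$d^{\Theta(\log(1/\eps))}$\\
\bottomrule
\end{tabular}
\caption{SQ complexity for Gaussian halfspaces when $d\ge\kappa^2$. The earlier bounds are from \cite{Sta26,CKK24,KSV24b}. The earlier lower bound in the last three rows needs $d\le\poly(1/\eps)$.}
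\end{table}

Throughout the proof we write $s=\mu+\eps$. For general halfspaces we will use
\begin{equation}\label{eq:kappa}
\log(1/\eps)\le3\kappa .
\end{equation}
This follows by adding $\log(s/\eps)\le\kappa$ and $\log(1/s)\le1/s^2\le2\kappa$.

\paragraph{Computational Complexity Upper Bounds}
Our algorithm starts from a constant-factor approximation on the training distribution.

\begin{theorem}[\cite{DKS18,DKTZ22}]\label{thm:const}
Given samples with standard Gaussian marginal and arbitrary labels, one can find in time $\poly(d/\eps)$ a halfspace $g$ such that $\err(g)=O(\opt+\eps)$ with probability at least $0.999$.
\end{theorem}

The same holds for the homogeneous class. Indeed, $g$ is then within distance $O(\opt+\eps)$ of a homogeneous halfspace. Moving its threshold to zero changes it on a set of mass $|\E_\D g-1/2|=O(\opt+\eps)$.

Next we sandwich every halfspace, with an error proportional to its distance from $g$. Diakonikolas, Iakovidis, Kane and Liu \cite{DIKL26} introduced the approach of using multiplicative sandwiching within slabs parallel to $g$, for testable learning with Massart noise. For threshold $t$ and relative error $\alpha$, their degree is $O((1+|t|)^6\log^2(1/\alpha)/\alpha^2)$, and they conjecture that the dependence on $t$ can be quadratic. A tight exponent requires degree $O((1+t^2)/\alpha^2)$. We obtain it from the classical Chebyshev--Markov--Stieltjes polynomials in Appendix~\ref{app:slabs}, where we prove the following lemma.

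\begin{lemma}\label{lem:slabs}
Let $\F$ and $\kappa$ be as in either case of Theorem~\ref{thm:half}, now for any $d\ge2$ and $\mu,\eps\le1/2$. There are $n=O(\kappa)$ and $W=\poly\bigl(\binom{d+2n}{2n},2^n,1/\eps\bigr)$ with the following property. For every $g\in\F$ there is a list of at most $W$ functions $\R^d\to[-1,1]$, including the constant $1$, that can be constructed and evaluated in time $\poly(W)$. For every $f\in\F$ there are linear combinations $p_-,p_+$ of the list, with coefficients of $\ell_1$ norm at most $W$, such that
\[
p_-\le f\le p_+,\qquad \E_\D[p_+-p_-]\le2\mu\rho_\D(f,g)+10\eps .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:half}, part 1]
Replacing $(\mu,\eps)$ by $(\min\{\mu,1\}/C,\eps/C)$, for a large constant $C$, multiplies $\kappa$ by at most $C^2$. So it suffices to give agnostic $(O(\mu),O(\eps))$-learners of complexity $\poly(W)$ for small $\mu$ and $\eps$. This complexity is $(d/\kappa)^{O(\kappa)}\poly(1/\eps)$ in terms of the original parameters, since $d\ge2\kappa$. For general halfspaces, \eqref{eq:kappa} absorbs the last factor.

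Obtain $g$ from Theorem~\ref{thm:const}, form its list, and put $\delta=\eps/W$. We first run the multiaccuracy algorithm of \cite{TTV09,HKRR18} on the list. Start with $h=0$. In each round, estimate $\E[(y-h)\phi]$ within $\delta/4$ for every listed $\phi$, using fresh samples. If some estimate has absolute value at least $3\delta/4$, add $\pm\delta\phi/2$ to $h$, with the sign of the estimate, and clip to $[0,1]$. Each update lowers $\E_\D(\eta-h)^2$ by at least $\delta^2/4$. After at most $4/\delta^2$ updates, $|\E[(y-h)\phi]|\le\delta$ for all listed $\phi$.

Then, as in the Chow matching test of \cite{CKK24}, estimate $\E_\Q\phi-\E_\D\phi$ and $\E_\Q[h\phi]-\E_\D[h\phi]$ within $\delta/2$. Reject if any estimate exceeds $\delta/2$ in absolute value. With $\poly(W)$ samples, all estimates in both phases are accurate with probability at least $0.999$. In that case the algorithm accepts if $\Q=\D$.

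On acceptance we have $|\E_\Q\phi-\E_\D\phi|\le\delta$ and $|\E_\Q[h\phi]-\E[y\phi]|\le2\delta$. Hence, for every $f\in\F$,
\begin{align*}
\rho_\Q(h,f)&\le\E_\Q[h(1-p_-)+(1-h)p_+]\le\E[y(1-p_-)+(1-y)p_+]+7\eps\\
&\le\err(f)+\E_\D[p_+-p_-]+7\eps\le\err(f)+2\mu\rho_\D(f,g)+17\eps .
\end{align*}
The guarantee follows because $\rho_\D(f,g)\le\err(f)+\err(g)=O(\err(f)+\eps)$.

For the SQ bound, consider $p=(1-g)p_++g(1-p_-)$ for arbitrary $f,g\in\F$. It satisfies $0\le p-|f-g|\le p_+-p_-$. Choosing a feature uniformly among the functions $g\phi$ and $(1-g)\phi$ gives $B_{2\mu,10\eps}(\F;\D)\le2W(W+1)$. Now apply Theorem~\ref{thm:sq}.
\end{proof}

\paragraph{Computational Complexity Lower Bounds}
We hide a moment-matching distribution in a random direction of the test marginal. This method is due to \cite{DKS17}, and was used for TDS learning in \cite{KSV24b,DIKM26}. To get the dependence on $\mu$, we place the discrepancy at a threshold chosen to balance the additive and multiplicative errors. The next lemma is proved in Appendix~\ref{app:hard}.

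\begin{lemma}\label{lem:hard}
Under the hypotheses of Theorem~\ref{thm:half}, there are $t\in\R$, an integer $k=\Omega(\kappa)$ with $32\le k+1\le\kappa/2$, and a function $\psi:\R\to[-1,\infty)$ with the following properties under the standard normal distribution. We have $\|\psi\|_2\le6$, the function $\psi$ is orthogonal to all polynomials of degree at most $k$, and
\[
A:=\E\bigl[\psi(z)\one[z\ge t]\bigr]>\mu\Gamma(t)+2\eps .
\]
In the homogeneous case, $t=0$ and $A>\mu+4\eps$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:half}, part 2]
Let $g(\x)=\one[x_1\ge t_0]$. For a unit vector $\bv$ orthogonal to the first coordinate axis, put
\[
f_\bv(\x)=\one[\bv\cdot\x\ge t],\qquad \psi_\bv(\x)=(1-g(\x))\,\psi(\bv\cdot\x).
\]
Let $\Q_\bv$ have density $1+\psi_\bv$ with respect to $\D$. By the independence of $x_1$ and $\bv\cdot\x$, this is a probability distribution, and
\[
\rho_{\Q_\bv}(f_\bv,g)-\rho_\D(f_\bv,g)=(1-\Gamma(t_0))A .
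\]
In the general case, $\rho_\D(f_\bv,g)\le\Gamma(t)+\Gamma(t_0)$, and we take $t_0$ sufficiently large. In the homogeneous case we take $t_0=0$, so that $\rho_\D(f_\bv,g)=1/2$. Either way, every $\Q_\bv$ stretches $g$.

Let $\widehat\psi_j$ be the coefficients of $\psi$ in the orthonormal Hermite basis. Then
\[
|\E_\D[\psi_\bu\psi_\bv]|\le\Bigl|\sum_{j>k}\widehat\psi_j^{\,2}(\bu\cdot\bv)^j\Bigr|\le36\,|\bu\cdot\bv|^{k+1}.
\]
Independent uniform unit vectors in $\R^{d-1}$ satisfy $\E|\bu\cdot\bv|^j\le(j/(d-1))^{j/2}$. Also $(k+1)/(d-1)\le\kappa/d$. Fix any $\phi$ with $|\phi|\le1$, and let $\sigma_\bv$ be the sign of $\E_\D[\phi\psi_\bv]$. By Cauchy--Schwarz,
\[
\E_\bv\bigl|\E_{\Q_\bv}\phi-\E_\D\phi\bigr|
\le\bigl\|\E_\bv[\sigma_\bv\psi_\bv]\bigr\|_2
\le\bigl(\E_{\bu,\bv}|\E_\D[\psi_\bu\psi_\bv]|\bigr)^{1/2}
\le6(\kappa/d)^{(k+1)/4}.
\]
Averaging over the feature of Lemma~\ref{lem:query} gives $q/\tau\ge\frac1{12}(d/\kappa)^{(k+1)/4}\ge(d/\kappa)^{(k+1)/8}$.
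\end{proof}

\subsection{Sample Complexity Characterization}

For a sample $S=(\x_1,\dots,\x_m)$ and independent uniform signs $\sigma_i$, let
\[
\widehat\Rad_S=\E_\sigma\sup_{f\in\F}\Bigl|\frac1m\sum_i\sigma_i(2f(\x_i)-1)\Bigr|,\qquad
\Rad_m(\F;\D)=\E_{S\sim\D^{\otimes m}}\widehat\Rad_S .
\]

\begin{theorem}\label{thm:samples}
The following hold for every class $\F$ and every distribution $\D$.
\begin{enumerate}
\item If $\Rad_m(\F;\D)\le\eps$, there is an agnostic $(0,O(\eps))$-learner that uses $m$ training and $m$ test samples.
\item If $\Rad_m(\F;\D)>10\eps$, every realizable $\eps$-learner that uses at most $n\ge1$ samples of each kind has $n=\Omega(\min\{\sqrt m,\eps^2m\})$.
\end{enumerate}
\end{theorem}

Part 1 is a uniform convergence argument, and saves a factor $\poly(1/\eps)$ over \cite{Sta26}. For part 2, we use an empirical distribution as the test marginal, following \cite{GKK23,BDF26}. The new step is to find one that the learner accepts for all target concepts simultaneously. The counting argument of Benedek and Itai \cite{BI91} can then be applied in the empirical metric.

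\begin{proof}
\emph{Part 1.} Put $\beta=1000\eps$. For any labeled distribution with marginal $\D$, symmetrization bounds the expectation of $\sup_f|\widehat\err(f)-\err(f)|$ by $\Rad_m$, where $\widehat\err$ is the error on $m$ samples. So this supremum is at most $\beta$ with probability at least $0.999$.

Choose any $h:\X\to[0,1]$ with $\rho_\D(h,f)\le\widehat\err(f)+\beta$ for all $f$, and reject if there is none. On the event above, $\eta$ is such a function, and $\rho_\D(h,f)\le\err(f)+2\beta$. Label the test sample independently according to $h$. Accept if every $f$ has empirical error at most $\rho_\D(h,f)+\beta$ on these labels.

If $\Q=\D$, the same symmetrization bound shows that the test passes with probability at least $0.999$. Suppose instead that some $f$ has $\rho_\Q(h,f)>\rho_\D(h,f)+2\beta$. Khintchine's inequality gives $\eps\ge\Rad_m\ge(3m)^{-1/2}$. So Hoeffding's inequality, applied to this one $f$, shows that the test rejects with probability at least $0.999$. We have an agnostic $(0,4\beta)$-learner.

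\emph{Part 2.} We assume that $m\ge2000n^2$ and $m\ge n/\eps^2$, and show that $\Rad_m\le10\eps$. Let $a_\Q(X,Y)$ be the acceptance probability given training points $X\in\X^n$, training labels $Y\in\{0,1\}^n$, and test marginal $\Q$. Draw $S\sim\D^{\otimes m}$, and identify $S$ with its empirical distribution.

Fix $X$ and $Y$. Among $n$ draws from $S$, an index repeats with probability at most $n^2/m$. Thus $a_S(X,Y)$ is within $1/2000$ of a U-statistic of order $n$, with kernel in $[0,1]$ and mean $a_\D(X,Y)$. Such a statistic falls more than $r$ below its mean with probability at most $\exp(-2\lfloor m/n\rfloor r^2)$ \cite[Section 5]{Hoe63}. For $r=0.05$, this is at most $e^{-10n}$. A union bound over the $2^n$ choices of $Y$ gives
\[
\E_S\max_Y\bigl(a_\D(X,Y)-a_S(X,Y)\bigr)_+\le0.05+\tfrac1{2000}+2^ne^{-10n}\le0.1 .
\]
Average over $X\sim\D^{\otimes n}$ and apply Markov's inequality. With probability at least $1/2$, the sample $S$ satisfies
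\[
\E_X\max_Y\bigl(a_\D(X,Y)-a_S(X,Y)\bigr)_+\le0.2 .
\]

Fix such an $S$ as the test marginal. For every target $f\in\F$, the learner accepts with probability at least $0.79$. It therefore outputs $h$ with $\rho_S(h,f)\le\eps$ with probability at least $0.78$. Let $P\subseteq\F$ be a maximal set whose pairwise $\rho_S$-distances exceed $2\eps$. Once $X$, the test sample and the coins are fixed, the learner has at most $2^n$ possible outputs. Each is within $\eps$ of at most one member of $P$. Taking expectations gives $0.78|P|\le2^n$.

Every concept is within $2\eps$ of $P$. The maximal inequality for a finite class then yields
\[
\widehat\Rad_S\le4\eps+\sqrt{2\log(2|P|)/m}\le7\eps .
\]
Changing one point of $S$ changes $\widehat\Rad_S$ by at most $2/m$. By the Efron--Stein inequality, its variance is at most $2/m\le2\eps^2$. So $\widehat\Rad_S\ge\Rad_m-3\eps$ with probability at least $7/9$. Some $S$ satisfies both bounds, and hence $\Rad_m\le10\eps$.
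\end{proof}

\begin{remark}
For $m\ge\eps^{-4}$, part 2 gives the bound $\Omega(\sqrt m)$ that \cite{Sta26} proves for shift multiaccuracy. For smaller $m$, the term $\eps^2m$ is necessary in the realizable model. To see this, take parities on $k$ uniform bits, which $O(k)$ training samples identify exactly. The $2^k$ sums in the definition of $\Rad_m$ are pairwise independent, so the second moment method gives $\Rad_m=\Omega(\sqrt{k/m})$ for $m\ge k$. For small $\eps$, this exceeds $10\eps$ at some $m=\Theta(k/\eps^2)$.
\end{remark}

\section*{Statement of AI Usage}
The new results, their proofs and the text of this paper were produced by an AI system.

\appendix

\section{Proof of Theorem~\ref{thm:sq}, Part 1}\label{app:sq}

Fix an admissible $B\le2B_{\mu,\eps}(\F;\D)$, and let $p_{g,f}$ be the combination from Definition~\ref{def:norm}. All queries have tolerance $\tau=\eps/(12B)$. Expectations of known functions under $\D$ need no queries.

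\paragraph{Estimating all training errors}
We first find a function $e:\F\to\R$ such that
\begin{equation}\label{eq:e}
\err(f)\le e(f)\le(1+16\mu)\,\err(f)+22\eps\quad\text{for all }f\in\F .
\end{equation}
An $\eps$-approximate minimizer of $e$ is then the concept promised in the theorem.

We work in rounds. Each round has a center $g\in\F$, and the first center is arbitrary. Draw $N$ independent copies $\phi_1,\dots,\phi_N$ of the feature of $g$, and set $\phi_0=1$. Query $\E[|y-g|\phi_j]=\E_\D[|\eta-g|\phi_j]$ for each $j$. Choose any $\tilde\eta:\X\to[0,1]$ that, in place of $\eta$, agrees with all answers within $\tau$. The function $a=|\eta-g|-|\tilde\eta-g|$ then satisfies $|a|\le1$ and $|\E_\D[a\phi_j]|\le2\tau$.

Let $K(\x,\x')=\E_\omega[\phi_\omega(\x)\phi_\omega(\x')]$, and let $\widehat K$ be the corresponding average over $\phi_1,\dots,\phi_N$. Although $a$ depends on the sampled features, it always satisfies
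\[
\E_\omega\bigl(\E_\D[a\phi_\omega]\bigr)^2=\E_{\D\otimes\D}[a(\x)a(\x')K(\x,\x')]\le4\tau^2+\|K-\widehat K\|_{L^1(\D\otimes\D)} .
\]
The last norm has expectation at most $N^{-1/2}$. For a suitable $N=\poly(B/\eps)$, the right side is at most $(\eps/B)^2$ except with probability $\eps/1000$. In that case $|\E_\D[a\,p_{g,f}]|\le\eps$ for every $f$, and so
\[
\bigl|\E_\D[a\,|f-g|]\bigr|\le\eps+\E_\D\bigl[p_{g,f}-|f-g|\bigr]\le\mu\rho_\D(f,g)+2\eps .
\]
For $z\in[0,1]$ we have $|z-f|=|z-g|+|f-g|(1-2|z-g|)$. Therefore
\[
|\err(f)-\rho_\D(\tilde\eta,f)|=\bigl|\E_\D[a(1-2|f-g|)]\bigr|\le2\mu\rho_\D(f,g)+5\eps .
\]
Define $e(f)=\rho_\D(\tilde\eta,f)+2\mu\rho_\D(f,g)+5\eps$. Since $\rho_\D(f,g)\le\err(f)+\err(g)$,
\begin{equation}\label{eq:round}
\err(f)\le e(f)\le(1+4\mu)\,\err(f)+4\mu\,\err(g)+10\eps .
\end{equation}
The next center $g'$ is an $\eps$-approximate minimizer of $e$. As $\mu\le1/8$, it satisfies
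\[
\err(g')\le\tfrac32\opt+\tfrac12\err(g)+11\eps .
\]
After $\lceil\log_2(1/\eps)\rceil$ rounds, the center has error at most $3\opt+23\eps$. In one further round, \eqref{eq:round} gives \eqref{eq:e}. There are at most $1/\eps$ rounds, so the total failure probability is at most $0.001$.

\paragraph{Choosing the hypothesis}
We build a randomized hypothesis from a mixture of concepts, an idea also used in robust learning \cite{Bla26}. Let $\sigma:[0,1]\to[0,1]$ equal $0$ below $1/2-\eps$, equal $1$ above $1/2+\eps$, and be linear in between. Put $\Lambda(z)=\int_0^z(1-2\sigma)$. For a finitely supported distribution $\pi$ on $\F$, define
\[
\bar g=\E_{g\sim\pi}[g],\qquad \bar e=\E_{g\sim\pi}[e(g)],\qquad h=\sigma(\bar g),\qquad V(\pi)=\E_\D\Lambda(\bar g)-(1+3\mu)\bar e .
\]
We claim that some $\pi$ satisfies
\begin{equation}\label{eq:stationary}
\E_\D[(1-2h)(f-\bar g)]-(1+3\mu)(e(f)-\bar e)\le\eps\quad\text{for all }f\in\F .
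\end{equation}
The left side is the derivative of $V$ in the direction of the point mass at $f$. If it exceeds $\eps$, mix this point mass into $\pi$ with weight $\eps^2$. Since $\Lambda'$ is $(1/\eps)$-Lipschitz, this Frank--Wolfe step raises $V$ by at least $\eps^3/2$. As $V\le1/2$, the process stops. This proves the claim, and we fix the resulting $\pi$.

By the choice of $\sigma$, we have $(h-\eta)(1-2\bar g)\le2\eps$ pointwise. Hence
\[
\E_\D[\bar g+h(1-2\bar g)]\le\E_\D[\bar g+\eta(1-2\bar g)]+2\eps=\E_{g\sim\pi}\err(g)+2\eps\le\bar e+2\eps .
\]
Also $|h-f|=\bar g+h(1-2\bar g)+(1-2h)(f-\bar g)$. Together with \eqref{eq:stationary}, this gives
\begin{equation}\label{eq:slack}
\rho_\D(h,f)\le(1+3\mu)e(f)-3\mu\bar e+3\eps .
\end{equation}
The concepts in $\pi$ may be far from optimal. The negative term in \eqref{eq:slack} will cancel the cost of using them as centers.

\paragraph{Testing the hypothesis}
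For $g$ in the support of $\pi$, define
\[
w_g(\x)=\begin{cases}h(\x)/\bar g(\x)&\text{if }g(\x)=1,\\ (1-h(\x))/(1-\bar g(\x))&\text{if }g(\x)=0.\end{cases}
\]
The denominators are positive. Since $\eps\le1/6$, we have $\bar g\ge1/3$ wherever $h>0$, and $1-\bar g\ge1/3$ wherever $h<1$. So $0\le w_g\le3$. Checking the cases $f(\x)=0$ and $f(\x)=1$ shows that
\begin{equation}\label{eq:decomp}
|h-f|=\E_{g\sim\pi}\bigl[w_g\,|f-g|\bigr].
\end{equation}

Draw $g\sim\pi$, then draw $\phi_\omega$ from the feature of $g$, and let $\xi=w_g\phi_\omega/3$. Query $\E_\Q\xi$ for $\lceil7/\tau\rceil$ independent copies of $\xi$. Reject if some answer differs from $\E_\D\xi$ by more than $\tau$, and output $h$ otherwise. If $\Q=\D$, the algorithm never rejects.

Let $M=\E_\xi|\E_\Q\xi-\E_\D\xi|$. Each of these differences is at most $2$. If $M>4\tau$, a difference therefore exceeds $2\tau$ with probability at least $\tau$, and the algorithm rejects with probability at least $1-e^{-7}$. If $M\le4\tau$, then $3BM\le\eps$. For every $f\in\F$, \eqref{eq:decomp} then gives
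\begin{align*}
\rho_\Q(h,f)&\le\E_{g\sim\pi}\E_\Q[w_g\,p_{g,f}]\le\E_{g\sim\pi}\E_\D[w_g\,p_{g,f}]+\eps\\
&\le\rho_\D(h,f)+3\E_{g\sim\pi}\bigl[\mu\rho_\D(f,g)+\eps\bigr]+\eps\\
&\le\rho_\D(h,f)+3\mu(e(f)+\bar e)+4\eps .
\end{align*}
By \eqref{eq:slack}, this is at most $(1+6\mu)e(f)+7\eps$. By \eqref{eq:e} and $\mu\le1/8$, it is at most $(1+34\mu)\err(f)+46\eps$. \qed

\section{Proof of Lemma~\ref{lem:slabs}}\label{app:slabs}

\paragraph{One dimension}
The following estimate combines classical facts about orthogonal polynomials. We include the derivation.

\begin{lemma}\label{lem:cms}
There are constants $C,c>0$ with the following property. For every $n\ge16$ and $t\in\R$, some polynomials $r^t_\pm$ of degree at most $2n$ satisfy $r^t_-(z)\le\one[z\ge t]\le r^t_+(z)$ for all $z$, and for standard normal $z$,
\[
\E[r^t_+-r^t_-]\le L(t):=\min\Bigl\{1,\ \frac{Ce^{-t^2/2}}{\sqrt n}+\frac{Ce^{-cn}}{1+t^2}\Bigr\}.
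\]
\end{lemma}

\begin{proof}
Let $H_j$ be the orthonormal Hermite polynomials. Put $K(z,t)=\sum_{j<n}H_j(z)H_j(t)$ and $K(t)=K(t,t)\ge1$. The Chebyshev--Markov--Stieltjes construction \cite[Section I.5]{Fre71} gives sandwiching polynomials of degree at most $2n-2$ with $\E[r^t_+-r^t_-]=1/K(t)$. Explicitly, suppose that $H_{n-1}(t)\ne0$. The polynomials match the step function and its derivative at the $n-1$ zeros of $K(\cdot,t)$, and take the values $1$ and $0$ at $t$. Their difference is $(K(z,t)/K(t))^2$. If $H_{n-1}(t)=0$, use $n-1$ in place of $n$, which leaves $K(t)$ unchanged.

It remains to bound $K(t)$ from below. The function $u(t)=H_n(t)e^{-t^2/4}$ satisfies $u''=(t^2/4-n-1/2)u$. The Christoffel--Darboux formula reads $K=(H_n')^2-H_nH_n''$. So $J(t)=e^{-t^2/2}K(t)$ satisfies
\[
J=(u')^2+(n-t^2/4)u^2,\qquad J'=-uu'-tu^2/2 .
\]
For $|t|\le\sqrt n$ we get $|J'|\le J/\sqrt{3n}+2J/(3\sqrt n)\le2J/\sqrt n$, and hence $J(t)\ge e^{-2}J(0)$. Moreover, $J(0)=\sum_{2j<n}\binom{2j}j4^{-j}=\Omega(\sqrt n)$. This gives the first term of $L$.

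For $|t|\ge\sqrt n$, take $j=\lfloor n/16\rfloor$. The zeros of $H_j$ have absolute value at most $2\sqrt j\le|t|/2$, and its leading coefficient is $1/\sqrt{j!}$. Hence $K(t)\ge H_j(t)^2\ge(t^2/(4j))^j\ge4^jt^2/n$. This gives the second term.
\end{proof}

For $t=\pm\infty$ the step function is constant. We let $r^t_\pm$ be that constant, and set $L(t)=0$.

\paragraph{Slabs}
Take $n=\lceil C_1\kappa\rceil$ for a large constant $C_1$. Rotate so that $g$ depends only on $x_1$, and write $\x=(x_1,\x')$. Partition the $x_1$-axis into $\poly(1/\eps)$ intervals, each of Gaussian mass at most $\eps$.

Every halfspace has the form $f(\x)=\one[\bv\cdot\x'\ge\theta(x_1)]$, where $\bv$ is a unit vector and $\theta:\R\to[-\infty,\infty]$ is monotone. For an interval $I$, let $a_I=\inf_I\theta$ and $b_I=\sup_I\theta$. On the slab $x_1\in I$, set
\[
p_+(\x)=r_+^{a_I}(\bv\cdot\x'),\qquad p_-(\x)=r_-^{b_I}(\bv\cdot\x').
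\]
Then $p_-\le f\le p_+$. The conditional expectation of $p_+-p_-$ on the slab is at most $L(a_I)+L(b_I)+\Gamma(a_I)-\Gamma(b_I)$. The intervals $[a_I,b_I]$ have disjoint interiors, and the total variations of $\Gamma$ and $L$ are at most $1$ and $2$. Since each slab has mass at most $\eps$,
\begin{equation}\label{eq:gap}
\E_\D[p_+-p_-]\le2\E L(\theta(x_1))+5\eps .
\end{equation}
We now show that $\E L(\theta(x_1))\le\mu\rho_\D(f,g)+2\eps$ for both classes.

For general halfspaces, let $T=\sqrt{2\log(2+\mu/\eps)}\ge1$, so that $n^{-1/2}\le\sqrt{2/C_1}\cdot s/T$. If $|t|\ge T$, then $e^{-t^2/2}\le\eps/s$. If $|t|\le T$, then $e^{-t^2/2}=O(T\,\Gamma(|t|))$. For large $C_1$, the first term of $L(t)$ is thus at most $\max\{\eps,s\Gamma(|t|)\}$. The second is at most $\eps$ by \eqref{eq:kappa}. So $L(t)\le\mu\Gamma(|t|)+2\eps$. Conditioned on $x_1$, the function $g$ is constant, and $f$ takes each value with probability at least $\Gamma(|\theta(x_1)|)$. Hence $\E\Gamma(|\theta(x_1)|)\le\rho_\D(f,g)$, as needed.

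For homogeneous halfspaces, let $\alpha=\pi\rho_\D(f,g)$ be the angle between the normals. Both $\sup L$ and $\int L$ are $O(n^{-1/2})$. If $\alpha\ge\pi/4$, we use the supremum. If $0<\alpha<\pi/4$, then $\theta(x_1)=\pm x_1\cot\alpha$ has density at most $\tan\alpha\le2\alpha$, and we use the integral. If $\alpha=0$, then $L(\theta(x_1))=0$. In all cases $\E L(\theta(x_1))=O(\alpha/\sqrt n)$. For large $C_1$, this is at most $s\rho_\D(f,g)\le\mu\rho_\D(f,g)+\eps$.

\paragraph{Bounded features}
Let $\Psi_1,\dots,\Psi_N$ be the orthonormal Hermite polynomials in $\x'$ of degree at most $2n$, so that $N\le\binom{d+2n}{2n}$. By Markov's inequality, the set $G=\{\sum_j\Psi_j^2\le N/\eps\}$ has mass at least $1-\eps$. Outside $G$, redefine $p_-=0$ and $p_+=1$. This preserves $p_-\le f\le p_+$ and adds at most $\eps$ to \eqref{eq:gap}. The total is at most $2\mu\rho_\D(f,g)+10\eps$.

The list consists of $1$, $1-\one_G$, and the functions $\sqrt{\eps/N}\,\one[x_1\in I]\,\one_G\Psi_j$. It does not depend on $f$, and it spans $p_\pm$. Since $\|r^t_\pm\|_1\le2$, inequality \eqref{eq:hyper} bounds every Hermite coefficient of $r^t_\pm(\bv\cdot\x')$ by $2\cdot9^n$. The bound on $W$ follows. \qed

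\section{Proof of Lemma~\ref{lem:hard}}\label{app:hard}

We start from a simple function $\psi_0$ and correct its moments by duality, in the spirit of \cite{DKPZ21}. Suppose that
\begin{equation}\label{eq:correct}
|\E[\psi_0r]|\le\delta\|r\|_1\quad\text{for every polynomial $r$ of degree at most $k$}.
\end{equation}
By the Hahn--Banach theorem, this functional extends to $L^1$ with norm at most $\delta$. It is therefore represented by a function $\chi$ with $|\chi|\le\delta$. Then $\psi=\psi_0-\chi$ is orthogonal to all polynomials of degree at most $k$.

Let $c_1$ be a sufficiently small constant, and let $\eps_0\le c_1/2$ be sufficiently small.

\paragraph{General halfspaces with $s\le c_1$}
Put
\[
t=\sqrt{1+\log(s/\eps)},\qquad \zeta=\frac t{100s},\qquad k=\lfloor\zeta^2/16\rfloor,\qquad \psi_0(z)=\tfrac12\sin(\zeta(z-t)).
\]
Since $\kappa\le t^2/s^2\le3\kappa$ and $s$ is small, $k$ is in the required range. The $j$th Hermite coefficient of $e^{i\zeta z}$ has squared modulus $e^{-\zeta^2}\zeta^{2j}/j!$. The sum of these for $j\le k$ is at most
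\[
2^ke^{-\zeta^2}\sum_{j\ge0}\frac{(\zeta^2/2)^j}{j!}=2^ke^{-\zeta^2/2}.
\]
By \eqref{eq:hyper}, we obtain $|\E[\psi_0r]|\le(3\sqrt2)^ke^{-\zeta^2/4}\|r\|_1\le e^{-\zeta^2/8}\|r\|_1$. For small $c_1$, this gives \eqref{eq:correct} with $\delta=s$. In particular, $|\psi|\le1$.

Integrating by parts twice gives
\begin{equation}\label{eq:parts}
\int_t^\infty\sin(\zeta(z-t))\gamma(z)\,dz\ge\frac{\gamma(t)}\zeta-\frac1{\zeta^2}\int_t^\infty|\gamma''| .
\end{equation}
As $t\ge1$, the last integral equals $t\gamma(t)$. As $\zeta\ge2t$, the right side is at least $\gamma(t)/(2\zeta)$. Therefore
\[
A\ge\frac{\gamma(t)}{4\zeta}-s\Gamma(t)\ge\frac{24s\gamma(t)}t .
\]
We have $\mu\Gamma(t)\le s\gamma(t)/t$. Also $\gamma(t)=\sqrt{\eps/(2\pi es)}$ and $t^2\le s/\eps$, so $s\gamma(t)/t\ge\eps/5$. It follows that $A>\mu\Gamma(t)+2\eps$.

\paragraph{General halfspaces with $s>c_1$}
Here $\kappa=O(\log(1/\eps))$, because $\mu\le1/\eps$. Take $k=\lfloor\log(1/\eps)/8\rfloor$. By \eqref{eq:kappa}, it is in the required range for small $\eps_0$. Choose $t$ with $\Gamma(t)=\eps^2$, and let $\psi_0(z)=(5/\eps)\one[z\ge t]$. H\"older's inequality and \eqref{eq:hyper} give
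\[
|\E[\psi_0r]|\le\|\psi_0\|_{4/3}\|r\|_4\le5\sqrt\eps\cdot6^k\|r\|_1\le\|r\|_1 .
\]
So we may take $\delta=1$. Then $\psi\ge-1$ and $\|\psi\|_2\le6$. Moreover, $A\ge5\eps-\eps^2>\mu\eps^2+2\eps$.

\paragraph{Homogeneous halfspaces}
Here $s\le2\eps_0\le c_1$. Use the first construction with $t=0$ and $\zeta=1/(100s)$. Again $k$ is in the required range, and \eqref{eq:correct} holds with $\delta=s$. Since $\int_0^\infty|\gamma''|=2\gamma(1)<1$, inequality \eqref{eq:parts} gives
\[
A\ge\frac{\gamma(0)}{2\zeta}-\frac1{2\zeta^2}-s\ge10s>\mu+4\eps .
\]
This completes the proof. \qed

\end{document}
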